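\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{\bf On stationarity of discounted state space models for exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discounting the posterior turns a static Bayesian model into a time series model with an explicit filter. The resulting forecasts are known to collapse to zero in the Poisson-gamma case and to diffuse in the Gaussian case. We determine when they stabilize instead. For every regular natural exponential family in any dimension, every discount factor, and every log-concave reference prior toward which the posterior is discounted, the model has a stationary distribution if and only if the reference prior is proper. When it is, the multi-step ahead predictive distributions converge in total variation to a limit that is free of the initial values. For the classical power steady model, whose reference prior is flat, the criterion is that the natural parameter space be bounded. This can hold even though the predictive mean is a martingale. The proof builds a Lyapunov function by optimal transport and requires neither contraction nor irreducibility.
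\end{abstract}

\section{Introduction}

The power steady model of \cite{smith1979,smith1981} obtains the next prior by raising the current posterior to a power $\gamma\in(0,1)$, the discount factor. In the more general form of \cite{kulhavy1993}, the discounted information is replaced by a fixed reference prior $\nu$. For observations $y_t\in\R^d$ from a natural exponential family, the model reads
\begin{equation}\label{eq:model}
\begin{split}
 y_t\mid\theta_t &\sim F_{\theta_t},\qquad F_\theta(dy)=e^{\theta\cdot y-\psi(\theta)}\mu(dy),\\
 p(\theta_t=\theta\mid y_{1:(t-1)}) &\propto p(\theta_{t-1}=\theta\mid y_{1:(t-1)})^{\gamma}\,\nu(\theta)^{1-\gamma}.
\end{split}
\end{equation}
With a flat $\nu$, Gaussian sampling gives the discounted local level model, and Poisson sampling gives the Poisson-gamma state space (PGSS) model of \cite{smith1986} and \cite{harvey1989}. For any $\nu$, the filter depends on the data only through an exponentially weighted average, so that it can be updated in real time.

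The long-run behavior of (\ref{eq:model}) is understood only in particular cases. \cite{grunwald1997} showed that the sample paths of power steady models for non-negative data converge almost surely to a constant. For the PGSS model, \cite{irie2025} proved that the predictive mean is constant, the predictive variance diverges, and the probability of a zero count tends to one. They contrasted this collapse with the diffusion of the Gaussian random walk. On the positive side, stationarity is available when the forecast mean is made to follow a contracting linear recursion, as it does under a proper conjugate $\nu$; see \cite{goncalves2015}, \cite{ahn2023} and \cite{donker2025}. For a related chain, in which a model with bounded sufficient statistics is refitted to its own output, \cite{jangjoo2025} used a formal large-sample diffusion approximation to obtain a stationary density proportional to the square of the prior. These results leave open which feature of a discounted model makes it non-stationary, and whether a constant predictive mean always does so.

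This article answers both questions. We allow any regular family, any dimension, any $\gamma$ and any log-concave $\nu$, conjugate or not, and prove that
\[
\text{the model has a stationary distribution}\quad\Longleftrightarrow\quad \nu\ \text{is proper}.
\]
If $\nu$ is improper, the state spends a vanishing fraction of time in every compact set (Theorem~\ref{thm:null}). If $\nu$ is proper, the predictive distributions of the state and of the whole future path converge in total variation, from any initial values (Theorem~\ref{thm:erg}). We know of no earlier criterion of this kind, even for $d=1$ and a flat $\nu$.

Poisson collapse and Gaussian diffusion therefore have one cause: the flat prior has infinite mass. For counts, the Jeffreys prior does not restore stationarity, whereas every proper log-concave prior on the log rate does. The criterion also reveals a third type of power steady model. If the natural parameter space is bounded, as for the exponential families generated by the Laplace or hyperbolic secant distribution, then the flat prior is proper. The predictive mean is then constant at all horizons, and yet the predictive distribution converges to a non-degenerate limit (Corollary~\ref{cor:flat}). This is an instance of what \cite{conley1997} call volatility-induced stationarity.

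Two features of the problem prevent the use of standard ergodic theorems. The filter may be a martingale with an arbitrary multivariate variance function, so that there is no contraction to exploit. For discrete data it is also not irreducible. We handle the first difficulty by constructing a Lyapunov function from a Monge--Amp\`ere equation. The idea comes from the Alexandrov--Krylov occupation estimate for diffusions \citep{krylov1980}; here log-concavity of the posterior takes the place of ellipticity. We handle the second by running two filters on the same data, in the spirit of asymptotic coupling \citep{hairer2011,douc2013}.

Section~2 defines the models and collects the tools, and Section~3 derives a drift inequality. Sections~4 and~5 treat improper and proper reference priors, respectively. Section~6 gives consequences for particular priors and shows that log-concavity cannot be omitted.

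\section{Preliminary results}

\subsection{The discounted models}

Let $\mu$ be a measure on $\R^d$ that is not concentrated on a hyperplane, and let $\psi(\theta)=\log\int e^{\theta\cdot y}\mu(dy)$. We assume that the family is regular, that is, $\Theta=\{\psi<\infty\}$ is non-empty and open. Write $\cC$ for the closed convex hull of the support of $\mu$ and $\cM$ for its interior. The reference prior is $\nu(d\theta)=e^{-g(\theta)}d\theta$ on a non-empty open convex set $D\subset\Theta$, where $g$ is finite and convex on $D$. It is proper if $\nu(D)<\infty$. For $m\in\R^d$ and $b>0$, put
\[
 \ell_{m,b}(\theta)=m\cdot\theta-\psi(\theta)-\frac{g(\theta)}{b},\qquad
 \pi_{m,b}(\theta)\propto e^{b\,\ell_{m,b}(\theta)}\quad(\theta\in D).
\]
So that the model is defined, we assume that $\pi_{m,b}$ is proper for all $m\in\cM$ and $b>0$. Starting from $\theta_0\sim\pi_{m_0,b_0}$ with $m_0\in\cM$, the filter of (\ref{eq:model}) is as follows.
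\begin{itemize}
\item Prior at $t$: $\theta_t\mid y_{1:(t-1)}\sim\pi_{m_{t-1},n_t}$, where $n_t=\gamma b_{t-1}$.
\item Posterior at $t$: $\theta_t\mid y_{1:t}\sim\pi_{m_t,b_t}$, where
\[
 b_t=n_t+1,\qquad m_t=m_{t-1}+\frac{y_t-m_{t-1}}{b_t}\in\cM .
\]
\end{itemize}
These rules determine the joint law of $\theta_t$ and the observations, which is all that we use. The PGSS model has $\psi(\theta)=e^\theta$ and $g=0$, in which case $e^{\theta_t}\mid y_{1:t}\sim\mathrm{Gamma}(b_tm_t,b_t)$.

The sequence $b_t$ converges monotonically to $b^*=1/(1-\gamma)$, so $n_t$ stays in an interval $[n_-,n_+]\subset(0,\infty)$. If $b_0=b^*$, then $m_t=\gamma m_{t-1}+(1-\gamma)y_t$ is a homogeneous Markov chain. By a \emph{stationary distribution} we mean an invariant probability distribution of this chain on $\cM$.

In the proofs we translate $\theta$ and $y$, and replace $\mu$ by $F_0$, so that $0\in D$ and $\psi\ge\psi(0)=0$. If $g$ is bounded below, we add a constant so that $g\ge0$. None of this changes the model. We write $\E_{t-1}$ for the expectation given $y_{1:(t-1)}$, and $\|P-Q\|_{\TV}=\sup_H|P(H)-Q(H)|$. The letters $c,c'$ denote positive constants that may change from line to line.

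\subsection{Known results}

For a probability density $q$, let $\|f\|_q=\inf\{s>0:\E_qe^{|f|/s}\le2\}$, which is a norm. We use the following facts.
\begin{itemize}
\item[(K1)] The function $\psi$ is lower semicontinuous on $\R^d$. For compact $K\subset\cM$, we have $\psi(\theta)-m\cdot\theta\ge c|\theta|-c'$ for all $m\in K$ and all $\theta$ \citep{barndorff1978}.
\item[(K2)] If $W$ is convex on $D$ and $e^{-W}$ is integrable, then $W(\theta)\ge c|\theta|-c'$. If $q\propto e^{-W}$ and $N$ is a seminorm, then $\|N\|_q\le c\,\E_qN$ with an absolute constant $c$. The latter is Borell's inequality; see \citet[Chapter~2]{brazitikos2014} for both.
\item[(K3)] If $\lambda$ and $\sigma$ are probability measures on $\R^d$ and $\lambda$ is absolutely continuous, then there is a convex function $\chi:\R^d\to(-\infty,\infty]$ whose gradient pushes $\lambda$ forward to $\sigma$ \citep{mccann1995}.
\item[(K4)] If $D=\Theta$, $g=0$ and $m\in\cM$, then $\nabla\psi(\theta)$ has mean $m$ under $\pi_{m,b}$ \citep{diaconis1979}.
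\end{itemize}
By (K1), the assumption on $\pi_{m,b}$ holds whenever $g$ is bounded below. Suppose that $\nu$ is proper, so that $g(\theta)\ge c|\theta|-c'$. Approximating $m\in\cC$ by points of $\cM$ gives $m\cdot\theta-\psi(\theta)\le\varepsilon|\theta|+c_\varepsilon$ for every $\varepsilon>0$. Hence $\pi_{m,b}$ is proper for all $m\in\cC$, and in this case we allow $m_0\in\cC$.

A \emph{test field} is a smooth map $\tau:\R^d\to D$ with bounded derivative and with values in a compact subset of $D$. The next lemma gathers standard properties of log-concave densities; we include the short proofs.

\begin{lem}\label{lem:tools}
Let $q\propto e^{-W}$ be a probability density on $D$, with $W$ finite and convex.
\begin{itemize}
\item[(i)] Let $q_f\propto e^fq$. If $\|f\|_q\le1/4$, then $q_f$ is proper and $\|q_f/q-1\|_{L^2(q)}\le c\|f\|_q$. Hence $\|q_f-q\|_{\TV}\le c\|f\|_q$ whenever $q_f$ is proper. The constants are absolute.
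\item[(ii)] $\|W-\inf W\|_q\le2d$.
\item[(iii)] For a test field $\tau$, the function $(\theta-\tau)\cdot\nabla W$ is integrable and
$\E_q[(\theta-\tau)\cdot\nabla W]\le d-\E_q[\dv\tau]$. Moreover, $\E_qW-\inf W\le d$.
\end{itemize}
\end{lem}

\noindent{\it Proof.} (i) We have $\E_q(e^f-1)^2\le(\E_qf^4)^{1/2}(\E_qe^{4|f|})^{1/2}\le c\|f\|_q^2$ and $\E_qe^f\ge e^{-\E_q|f|}\ge1/2$, which give the first claim. The second is trivial when $\|f\|_q>1/4$.

(ii) For $p\in D$, convexity gives
\[
\int_De^{-\{W(\theta)+W(p)\}/2}d\theta\le\int_De^{-W((\theta+p)/2)}d\theta\le2^d\int_De^{-W}d\theta .
\]
Thus $\E_qe^{(W-\inf W)/2}\le2^d$, and Jensen's inequality gives the claim.

(iii) For small $s>0$, the map $H_s(\theta)=(1-s)\theta+s\tau(\theta)$ is injective from $D$ into $D$, and $\log\det\nabla H_s=-s(d-\dv\tau)+O(s^2)$ uniformly. A change of variables gives $\E_q\exp\{W-W\circ H_s+\log\det\nabla H_s\}\le1$. By Jensen's inequality,
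\[
 \E_q[(W-W\circ H_s)/s]\le d-\E_q[\dv\tau]+O(s).
\]
By convexity, the integrand is at least $W-W\circ\tau$, which is bounded below, and it increases almost everywhere to $(\theta-\tau)\cdot\nabla W$ as $s\downarrow0$. Monotone convergence gives the first claim. Taking $\tau\equiv p$ gives $\E_qW-W(p)\le d$ for every $p\in D$. $\square$

\section{Predictive drift}

Let $\Psi_b(m)=\sup_{\theta\in D}\ell_{m,b}(\theta)$, which is finite when $\pi_{m,b}$ is proper. We first bound its expected change over one observation.

\begin{lem}\label{lem:step}
Let $\theta\sim\pi_{m,n}$, $y\mid\theta\sim F_\theta$, $b=n+1$ and $m^+=m+(y-m)/b$. Then $y$, $\theta\cdot y$, $\psi(\theta)$ and $g(\theta)$ are integrable. For any test field $\tau=\tau(\theta)$,
\begin{align}
 n\,\E[(y-m)\cdot(\theta-\tau)]&\le d-\E[\dv\tau]-\E[(\theta-\tau)\cdot\nabla g(\theta)],\label{eq:ibp}\\
 \E[\Psi_b(m^+)-(m^+-m)\cdot\tau]&\le\E[\ell_{m,n}(\theta)]+\frac dn+\frac{\E[g(\tau)-\dv\tau]}{nb}.\label{eq:step}
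\end{align}
\end{lem}

\noindent{\it Proof.} Put $W=-n\ell_{m,n}$. By (K2) and Lemma~\ref{lem:tools} (iii), $|\theta|$, $W$ and $(\theta-\tau)\cdot\nabla W$ are integrable. The functions $\psi$ and $g$ are bounded below by affine functions, and
\begin{equation}\label{eq:conv}
 (\theta-\tau)\cdot\nabla g(\theta)\ge g(\theta)-g(\tau),
\end{equation}
with the same inequality for $\psi$. Hence $\psi$, $g$, $(\theta-\tau)\cdot\nabla\psi$ and $(\theta-\tau)\cdot\nabla g$ are each integrable. Taking $\tau\equiv0$ shows that $J(\theta)=\theta\cdot\nabla\psi(\theta)-\psi(\theta)$, the Kullback--Leibler divergence of $F_\theta$ from $\mu=F_0$, is integrable. The usual entropy inequalities give
\[
 \E\big[|\theta\cdot y-\psi(\theta)|\,\big|\,\theta\big]\le J(\theta)+2,\qquad
 \varepsilon\,\E\big[|y|\,\big|\,\theta\big]\le J(\theta)+\log\int e^{\varepsilon|y|}\mu(dy),
\]
and the last integral is finite for small $\varepsilon$. Thus $y$ and $\theta\cdot y$ are integrable. Since $n\,\E[y-m\mid\theta]=\nabla W-\nabla g$, Lemma~\ref{lem:tools} (iii) gives (\ref{eq:ibp}).

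Given $y$, the state has density $\pi_{m^+,b}$. Lemma~\ref{lem:tools} (iii) therefore gives $\E[\Psi_b(m^+)-\ell_{m^+,b}(\theta)]\le d/b$. Also $\ell_{m^+,b}(\theta)=\ell_{m,b}(\theta)+(y-m)\cdot\theta/b$. By (\ref{eq:ibp}) and (\ref{eq:conv}), the left side of (\ref{eq:step}) is at most
\[
 \frac db+\E[\ell_{m,b}(\theta)]+\frac{d+\E[g(\tau)-g(\theta)-\dv\tau]}{nb}.
\]
This equals the right side, because $1/b+1/(nb)=1/n$. $\square$

\medskip
The discounting step is described by the identity
\begin{equation}\label{eq:disc}
 \ell_{m,n_t}=\ell_{m,b_{t-1}}-\kappa_tg,\qquad \kappa_t=\frac{1-\gamma}{n_t}\ge\kappa\equiv\frac{1-\gamma}{n_+}.
\end{equation}
Combining the two steps yields a bound on the drift of $\Psi-w$ for a convex function $w$. The constant in this bound does not depend on the curvature of $w$, and both of our theorems exploit this freedom.

\begin{lem}\label{lem:drift}
Suppose $g\ge0$. Let $w:\R^d\to\R$ be convex, with all its subgradients in a compact set $B\subset D$, and let $A=(d+\max_Bg)/n_-$. Then $V_t=\Psi_{b_t}(m_t)-w(m_t)$ is bounded below by a constant, and
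\begin{equation}\label{eq:drift}
 \E_{t-1}[V_t]\le V_{t-1}+A-\E_{t-1}[\kappa g(\theta_t)+R_t].
\end{equation}
Here $R_t=w(m_t)-w(m_{t-1})-p\cdot(m_t-m_{t-1})\ge0$, with $p$ a subgradient of $w$ at $m_{t-1}$.
\end{lem}

\noindent{\it Proof.} If $p\in\partial w(m)$, then $w(m)\le w(0)+p\cdot m$ and $\Psi_b(m)\ge\ell_{m,b}(p)$. Hence $V_t\ge-w(0)-\max_B(\psi+g/n_-)$. For (\ref{eq:drift}), apply (\ref{eq:step}) with $\tau\equiv p$, and note that $\ell_{m,n_t}(\theta)\le\Psi_{b_{t-1}}(m)-\kappa g(\theta)$ by (\ref{eq:disc}). $\square$

\section{Non-stationarity under improper priors}

\begin{thm}\label{thm:null}
Suppose that $\nu$ is improper. For any $\gamma$ and $(m_0,b_0)$, and any compact $K\subset D$,
\[
 \frac1T\sum_{t=1}^T\Prb[\theta_t\in K]\to0\qquad\text{as }T\to\infty .
\]
In particular, there is no stationary distribution. If $D=\Theta$, then also $T^{-1}\sum_{t\le T}\Prb[y_t\in K]\to0$ for any compact $K\subset\cM$.
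\end{thm}

\noindent{\it Proof.} {\it Case 1: $g$ is bounded below.} The convex set $\{g\le g(0)+1\}$ is unbounded, since otherwise $g$ would grow at least linearly and $\nu$ would be proper. As $0$ is an interior point, the set contains a ray $\{Lv:L\ge0\}$ with $|v|=1$. Let $\phi(x)=\log(1+e^x)$, and apply Lemma~\ref{lem:drift} to $w(m)=L\phi(v\cdot m)$ and the segment $B=[0,L]v$. Then $A\le\{d+g(0)+1\}/n_-$ for every $L$, while $R_t=Lr_t$ with
\[
 r_t=\phi(v\cdot m_t)-\phi(v\cdot m_{t-1})-\phi'(v\cdot m_{t-1})\,v\cdot(m_t-m_{t-1}).
\]
Summing (\ref{eq:drift}) gives $\limsup_TT^{-1}\sum_{t\le T}\E[r_t]\le A/L$. Letting $L\to\infty$ shows that this limit is zero.

Fix $\varepsilon>0$, and choose $\delta>0$ such that the closed $\delta$-neighborhood of $K$ lies in $D$. For $m\ne0$ and $n\in[n_-,n_+]$,
\[
 1\ge\pi_{m,n}(K+\delta m/|m|)\ge e^{n_-\delta|m|-c}\,\pi_{m,n}(K).
\]
Thus $\pi_{m,n}(K)\ge\varepsilon$ implies $|m|\le c'$. The conditional mean of $r_t$ given $m_{t-1}$ and $\theta_t$ is a function of $(m_{t-1},\theta_t,n_t)$. It is positive, since $\phi$ is strictly convex and $v\cdot y_t$ is non-degenerate, and it is lower semicontinuous by Fatou's lemma. It is therefore at least some $\eta>0$ on $\{|m|\le c'\}\times K\times[n_-,n_+]$. It follows that $\Prb[\theta_t\in K]\le\varepsilon+\E[r_t]/\eta$, which proves the claim.

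{\it Case 2: $g$ is unbounded below.} Fix $s\in\R$, and let
\[
 S_b(m)=\sup\{\ell_{m,b}(p):g(p)\le s\},\qquad V_t=\Psi_{b_t}(m_t)-S_{b_t}(m_t)\ge0 .
\]
Write $m=m_{t-1}$ and $n=n_t$. If $g(p)\le s$, then (\ref{eq:step}) with $\tau\equiv p$ gives
\[
 \E_{t-1}[V_t]\le\E_{t-1}[\Psi_{b_t}(m_t)-\ell_{m_t,b_t}(p)]\le\E_{t-1}[\ell_{m,n}(\theta_t)]-\ell_{m,n}(p)+d/n .
\]
Optimizing over $p$ replaces $\ell_{m,n}(p)$ by $S_n(m)$. Next, for every $\theta\in D$,
\[
 \ell_{m,n}(\theta)-S_n(m)\le V_{t-1}-\kappa\{g(\theta)-s\}_+ .
\]
Indeed, if $g(\theta)\le s$, the left side is non-positive. If $g(\theta)>s$, the inequality follows from (\ref{eq:disc}), which gives $S_n(m)\ge S_{b_{t-1}}(m)-\kappa_ts$. Summing over $t$, we obtain
\[
 \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[\{g(\theta_t)-s\}_+]\le\frac{d}{\kappa n_-}.
\]
The right side does not depend on $s$, and $g$ is bounded on $K$. Letting $s\to-\infty$ proves the claim.

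Under a stationary distribution, the law of $\theta_t$ would be a fixed probability distribution on $D$, which contradicts the claim after integration over $m_0$. Finally, for compact $K\subset\cM$ we have $F_\theta(K)\le\exp\{\max_{y\in K}\theta\cdot y-\psi(\theta)\}$. By (K1), this is smaller than any given $\varepsilon$ outside a compact subset of $\Theta$. The statement on $y_t$ follows. $\square$

\section{Convergence in distribution}

Throughout this section $\nu$ is proper, so that $g\ge0$ and $g(\theta)\ge c|\theta|-c'$. For $\xi=(m_0,b_0)\in\cC\times(0,\infty)$, let $P_\xi$ be the law of $(y_1,y_2,\dots)$.

\subsection{Dependence on the initial values}

\begin{lem}\label{lem:ac}
The maps $\xi\mapsto P_\xi$ and $(m,n)\mapsto\pi_{m,n}$ are continuous in total variation on $\cC\times(0,\infty)$. The laws $P_\xi$ are mutually absolutely continuous.
\end{lem}

\noindent{\it Proof.} Fix $\xi$; the constants below may depend on it. Maximizing $\ell_{m,b}$ over a small ball gives $\Psi_{b_t}(m)\ge c|m|-c'$. Lemma~\ref{lem:drift} with $w=0$ then shows that $\E|m_t|$ and $\E[g(\theta_t)]$ grow at most linearly in $t$. Hence
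\[
 X_t=1+|m_{t-1}|+\E_{t-1}|\theta_t|\quad\text{satisfies}\quad\E_\xi[X_t]\le ct .
\]
Run a second filter from $\xi'=(m_0',b_0')$ on the same data. The two priors at time $t$ satisfy $q_t'\propto e^{f_t}q_t$, where
\[
 f_t(\theta)=\gamma^t\{(b_0'm_0'-b_0m_0)\cdot\theta-(b_0'-b_0)\psi(\theta)\}.
\]
Put $\varepsilon=|b_0'm_0'-b_0m_0|+|b_0'-b_0|$ and $W=-n_t\ell_{m_{t-1},n_t}$. Since $g\ge0$ and $\inf W\le g(0)$,
\[
 0\le n_t\psi(\theta)\le W(\theta)-\inf W+g(0)+n_t|m_{t-1}||\theta| .
\]
By (K2) and Lemma~\ref{lem:tools} (ii), $\|f_t\|_{q_t}\le c\gamma^t\varepsilon X_t^2$. Lemma~\ref{lem:tools} (i) then gives
\[
 \Delta_t\equiv\|q_t-q_t'\|_{\TV}\le\min\{1,c\gamma^t\varepsilon X_t^2\}\le c'\gamma^{t/2}\varepsilon^{1/2}X_t .
\]
The case $t=1$ is the continuity of $\pi_{m,n}$.

The two one-step predictive distributions of $y_t$ also differ by at most $\Delta_t$. Let $Q_T$ be the law that follows $P_\xi$ up to time $T$ and the conditional distributions of $P_{\xi'}$ afterwards. Coupling the observations maximally one at a time, we obtain
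\[
 \|P_\xi-Q_T\|_{\TV}\le\sum_{t>T}\E_\xi[\Delta_t]\le c\,\varepsilon^{1/2}\sum_{t>T}t\gamma^{t/2}.
\]
As $Q_0=P_{\xi'}$, the case $T=0$ gives continuity. Under both $P_\xi$ and $P_{\xi'}$, the vector $y_{1:T}$ has a positive density with respect to $\mu^{\otimes T}$, so $Q_T\ll P_{\xi'}$. Letting $T\to\infty$ gives $P_\xi\ll P_{\xi'}$. $\square$

\subsection{Special case: $b_0=b^*$}

Here $b=b^*$ and $n=b^*-1$ are fixed. Let $\cX\supset\cC$ be the convex set of $x\in\R^d$ for which $q_x=\pi_{x,n}$ is proper. Denote the mean and covariance matrix of $q_x$ by $\bar\theta_x$ and $\Sigma_x$, and put $|z|_x=(z^\top\Sigma_xz)^{1/2}$. The next lemma is a form of the self-concordance of log-concave Laplace transforms \citep{bubeck2015}.

\begin{lem}\label{lem:cell}
There is $\delta\in(0,1/(10nb)]$ such that, if $x\in\cX$ and $|z|_x\le\delta$, then $x+z\in\cX$, the matrix $\Sigma_{x+z}-\Sigma_x/2$ is positive semidefinite, and $|\bar\theta_{x+z}-\bar\theta_x|\le\|\Sigma_x\|^{1/2}$.
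\end{lem}

\noindent{\it Proof.} We have $q_{x+z}\propto e^fq_x$ with $f=nz\cdot(\theta-\bar\theta_x)$, and $\|f\|_{q_x}\le cn\delta$ by (K2). For small $\delta$, Lemma~\ref{lem:tools} (i) shows that $q_{x+z}$ is proper and that $\|q_{x+z}/q_x-1\|_{L^2(q_x)}\le\eta$, where $\eta=c'n\delta$. Let $Y=u\cdot(\theta-\bar\theta_x)$ for $u\in\R^d$. By (K2), $\E_{q_x}Y^4\le c|u|_x^4$. The Cauchy--Schwarz inequality gives $|\E_{q_{x+z}}Y|\le\eta|u|_x$ and $\E_{q_{x+z}}Y^2\ge(1-c\eta)|u|_x^2$. Both claims follow when $\eta$ is small. $\square$

\medskip
The following lemma is the main step. The term $g(\theta_t)$ in (\ref{eq:drift}) keeps the state bounded, but it does not keep $m_t$ bounded; for a flat prior it is absent altogether. We obtain the missing drift from the curvature of $w$. The map $x\mapsto\bar\theta_x$ sends the relevant region onto a set of finite volume, and this allows us to make the curvature diverge while $\nabla w$ stays bounded.

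\begin{lem}\label{lem:lyap}
There are a function $V:\cC\to\R$ that is bounded below, a constant $A>0$ and a compact set $K\subset\cC$ such that
\[
 \E[V(m_1)\mid m_0=m]-V(m)\le\begin{cases}A,&m\in K,\\-A-1,&m\notin K.\end{cases}
\]
\end{lem}

\noindent{\it Proof.} Fix a closed ball $B\subset D$ centered at $0$, and let $A$ be as in Lemma~\ref{lem:drift}. We take $V=\Psi_b-w$, where $w$ is a convex function with subgradients in $B$. For any such $w$, Lemma~\ref{lem:drift} shows that $V$ is bounded below, that its drift is at most $A$, and that its drift is at most $-A-1$ outside
\[
 G=\{m\in\cC:\kappa\,\E_{q_m}g<2A+1\}.
\]
We may assume that $G$ is non-empty. It remains to choose $w$ so that the drift tends to $-\infty$ as $|m|\to\infty$ in $G$.

{\it Step 1: a finite measure.} On $G$ the quantity $\E_{q_m}|\theta|$ is bounded. By (K2), there is $r$ such that $|\bar\theta_m|+\|\Sigma_m\|^{1/2}\le r$ on $G$. By Lemma~\ref{lem:cell}, for $m\in G$ the ellipsoid $\cE_m=\{m+z:|z|_m\le\delta\}$ lies in $\cX_r=\{x\in\cX:|\bar\theta_x|\le r\}$. The set $\cX$ is open, and $x\mapsto\bar\theta_x$ is the gradient of a smooth strictly convex function on $\cX$. It is thus injective, with Jacobian matrix $n\Sigma_x$. Writing $\omega_d$ for the volume of the unit ball, we get
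\[
 0<\int_{\cX_r}\det\Sigma_x\,dx\le\omega_d(r/n)^d<\infty .
\]
Hence there is a positive non-decreasing function $h$, with $h(s)\to\infty$ as $s\to\infty$, such that $\sigma(dx)=h(|x|)\det\Sigma_x\,1_{\cX_r}(x)\,dx$ is a probability measure. By symmetry, $|x|\ge|m|$ on at least half of $\cE_m$. By Lemma~\ref{lem:cell}, $\det\Sigma_x\ge2^{-d}\det\Sigma_m$ on $\cE_m$. The volume of $\cE_m$ is $\omega_d\delta^d(\det\Sigma_m)^{-1/2}$, so
\begin{equation}\label{eq:mass}
 \sigma(\cE_m)\ge2^{-d-1}\omega_d\,\delta^d\,h(|m|)(\det\Sigma_m)^{1/2},\qquad m\in G.
\end{equation}

{\it Step 2: the choice of $w$.} By (K3), there is a convex function $\chi$ whose gradient pushes the uniform distribution on $B$ forward to $\sigma$. Define
\[
 w(x)=\sup_{p\in B}\{x\cdot p-\chi(p)\}.
\]
This function is finite and convex, and its subgradients lie in $B$. If $p\in B$ and $\nabla\chi(p)=x$, then $p\in\partial w(x)$. Therefore
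\begin{equation}\label{eq:MA}
 \mathrm{vol}\{\partial w(\cE_m)\}\ge\mathrm{vol}(B)\,\sigma(\cE_m).
\end{equation}
Fix $m\in G$ and $p_0\in\partial w(m)$. Let $p_1$ maximize $(p-p_0)^\top\Sigma_m^{-1}(p-p_0)$ over the compact set $\partial w(\cE_m)$, and call the maximum $s^2$. Then $\partial w(\cE_m)$ lies in an ellipsoid of volume $\omega_ds^d(\det\Sigma_m)^{1/2}$. On comparing with (\ref{eq:mass}) and (\ref{eq:MA}), the determinants cancel and we find
\begin{equation}\label{eq:s}
 s^d\ge2^{-d-1}\delta^d\,\mathrm{vol}(B)\,h(|m|).
\end{equation}

{\it Step 3: the drift.} Put $u=p_1-p_0$, and take $z$ with $|z|_m\le\delta$ and $p_1\in\partial w(m+z)$. Then $u\cdot z\le\delta s$. For every $x$, the subgradient inequalities give $w(x)\ge w(m)+p_0\cdot(x-m)$ and
\[
 w(x)\ge w(m+z)+p_1\cdot(x-m-z)\ge w(m)+p_1\cdot(x-m)-u\cdot z .
\]
Consequently,
\begin{equation}\label{eq:seg}
 w(x)\ge w(m)+p\cdot(x-m)-\delta s\qquad\text{for all $p$ on the segment }[p_0,p_1].
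\end{equation}
Let $\Phi$ be the standard normal distribution function, and define the test field
\[
 \tau(\theta)=p_0+\Phi(Z)\,u,\qquad Z=u^\top\Sigma_m^{-1}(\theta-\bar\theta_m)/s .
\]
It takes values in $[p_0,p_1]\subset B$, and $\dv\tau=s\,\Phi'(Z)$. Since $\E_{q_m}Z^2=1$, Jensen's inequality gives $\E_{q_m}[\dv\tau]\ge s(2\pi e)^{-1/2}\ge s/5$. Now use (\ref{eq:seg}) with $x=m_1$ and $p=\tau(\theta_1)$, followed by (\ref{eq:step}) and $\ell_{m,n}\le\Psi_b(m)$. This yields
\[
 \E[V(m_1)\mid m_0=m]-V(m)\le A-\frac{s}{5nb}+\delta s\le A-\frac{s}{10nb}.
\]
By (\ref{eq:s}), the right side tends to $-\infty$ as $|m|\to\infty$ in $G$. We may thus take $K$ to be the intersection of $\cC$ with a large closed ball. $\square$

\medskip
Write $P_m=P_{(m,b^*)}$. Let $\mathcal G_t=\sigma(y_{t+1},y_{t+2},\dots)$, and let $\mathcal G_\infty=\bigcap_t\mathcal G_t$ be the tail $\sigma$-field.

\begin{lem}\label{lem:special}
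The chain $m_t$ has an invariant probability distribution $\rho$ on $\cC$, and any such distribution satisfies $\rho(\cM)=1$. For each $H\in\mathcal G_\infty$, either $P_m(H)=0$ for all $m\in\cC$ or $P_m(H)=1$ for all $m\in\cC$.
\end{lem}

\noindent{\it Proof.} By Lemma~\ref{lem:ac}, the transition kernel $Q$ of the chain maps bounded continuous functions to continuous functions. Summing the inequality of Lemma~\ref{lem:lyap} gives $\liminf_TT^{-1}\sum_{t\le T}\Prb[m_t\in K]\ge1/2$. The averaged laws of $m_t$ therefore have a non-zero vague limit point $\rho_0$. For continuous $f\ge0$ with compact support, $Qf$ is non-negative and continuous, so $\rho_0(Qf)\le\rho_0(f)$. As $\rho_0Q$ and $\rho_0$ have equal total mass, $\rho_0Q=\rho_0$, and we normalize it to get $\rho$.

From any starting point, $y_1,\dots,y_{d+1}$ are affinely independent with positive probability, and then $m_{d+1}\in\cM$. The chain never leaves $\cM$. Invariance therefore forces $\rho(\cC\setminus\cM)=0$.

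By Lemma~\ref{lem:ac} and compactness, there is $\eta>0$ such that $\|P_m-P_{m'}\|_{\TV}\le1-\eta$ for all $m,m'\in K$. Take two independent copies of the process, started at arbitrary points of $\cC$. By Lemma~\ref{lem:lyap}, $V(m_t)+V(m_t')$ is bounded below and has drift at most $-1$ outside $K\times K$. Hence $(m_t,m_t')$ visits $K\times K$ infinitely often almost surely.

Let $H\in\mathcal G_\infty$. For each $t$, write $H=\{(y_{t+1},y_{t+2},\dots)\in H_t\}$. By the Markov property and L\'evy's zero-one law, $P_{m_t}(H_t)\to1_H(y)$ and $P_{m_t'}(H_t)\to1_H(y')$ almost surely. At each visit to $K\times K$, the two probabilities differ by at most $1-\eta$. Thus $1_H(y)=1_H(y')$ almost surely. Since these two variables are independent, they equal the same constant. $\square$

\subsection{Extension to general $b_0$}

Let $P_\rho=\int P_m\,\rho(dm)$, which is the law of a strictly stationary sequence. Let $\theta_\infty$ have the density $\int\pi_{m,b^*-1}\,\rho(dm)$.

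\begin{thm}\label{thm:erg}
Suppose that $\nu$ is proper. For any $\gamma\in(0,1)$, there is a unique stationary distribution $\rho$. For any $(m_0,b_0)$, as $t\to\infty$, the law of $(y_{t+1},y_{t+2},\dots)$ converges in total variation to $P_\rho$, and the law of $\theta_t$ converges in total variation to that of $\theta_\infty$. In particular, the $t$-step ahead predictive distribution converges to the mixture $\E[F_{\theta_\infty}]$, which has the same null sets as $\mu$.
\end{thm}

\noindent{\it Proof.} By Lemma~\ref{lem:ac}, $P_\xi\ll P_{m_0}$. By Lemma~\ref{lem:special}, $P_\xi$ and $P_\rho$ then agree on $\mathcal G_\infty$. Let $f$ be the difference of their densities with respect to $\bar P=(P_\xi+P_\rho)/2$. Their total variation distance on $\mathcal G_t$ is $\frac12\E_{\bar P}|\E_{\bar P}[f\mid\mathcal G_t]|$. By the backward martingale theorem, it converges to the corresponding distance on $\mathcal G_\infty$, which is zero. This proves the convergence of the future path.

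Given $\varepsilon>0$, we can thus find $s$ and a coupling with a stationary copy $(\tilde m_t,\tilde y_t)$ such that $y_t=\tilde y_t$ for all $t>s$ with probability at least $1-\varepsilon$. On this event,
\[
 b_tm_t-b^*\tilde m_t=\gamma^{t-s}(b_sm_s-b^*\tilde m_s)\to0 .
\]
Since $\tilde m_t\sim\rho$ and $b_t\to b^*$, it follows that $m_t$ converges weakly to $\rho$. This holds for every starting point, so $\rho$ is unique. Finally, $\theta_t$ has density $\E[\pi_{m_{t-1},n_t}]$. Skorokhod's representation, the continuity of $\pi_{m,n}$ in Lemma~\ref{lem:ac}, and bounded convergence show that it converges in total variation. $\square$

\section{Effect of the reference prior}

\subsection{The flat prior}

For the power steady model, with $D=\Theta$ and $g=0$, (K4) shows that $m_t$ is a martingale and that $\E[y_t]=m_0$ for all $t$. The long-run behavior depends on the sampling family, but not on the discount factor.

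\begin{cor}\label{cor:flat}
The power steady model has a stationary distribution if and only if $\Theta$ is bounded. Moreover, the following hold for any $\gamma$ and any $(m_0,b_0)\in\cM\times(0,\infty)$.
\begin{itemize}
\item[(i)] If $\Theta$ is bounded, the law of $y_t$ converges in total variation to a limit with infinite absolute mean.
\item[(ii)] If $\cC$ contains no line, $y_t$ converges almost surely to a boundary point of $\cC$.
\item[(iii)] If $\cC=\R^d$ and $\Theta$ is unbounded, $T^{-1}\sum_{t\le T}\Prb[|y_t|\le r]\to0$ for every $r$.
\end{itemize}
For $d=1$, exactly one of these three cases occurs.
\end{cor}

\noindent{\it Proof.} An open convex set has finite volume if and only if it is bounded. Theorems~\ref{thm:null} and~\ref{thm:erg} thus give the first statement, part (iii), and the convergence in (i). If $\cC\ne\R^d$, then $\cC$ lies in a half-space and $\Theta$ contains a ray. This gives the last statement.

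Suppose that the limit in (i) has a finite absolute mean. In the stationary process, $m_t-\gamma^tm_0$ is a weighted sum of $y_1,\dots,y_t$ with total weight less than one. Fatou's lemma gives $\int|m|\,\rho(dm)<\infty$. Then $m_t$ is a martingale bounded in $L^1$, so $m_{t+1}-m_t\to0$ almost surely. By stationarity, $y_1=m_0$ almost surely, contradicting the non-degeneracy of $F_\theta$.

In (ii), there are $d$ linearly independent linear functionals that are bounded below on $\cC$. Hence the martingale $m_t$ converges almost surely, and $y_t=m_{t-1}+b_t(m_t-m_{t-1})$ has the same limit. If this limit lay in $\cM$ with positive probability, then $\liminf_t\Prb[y_t\in K]>0$ for some compact $K\subset\cM$. This contradicts Theorem~\ref{thm:null}. $\square$

\medskip
Part (ii) is a multivariate form of the collapse found by \cite{grunwald1997}, and it contains the convergence to zero in \cite{irie2025}. Among the six families with quadratic variance function \citep{morris1982}, the Poisson, binomial, negative binomial and gamma models collapse, the Gaussian model diffuses, and the generalized hyperbolic secant model stabilizes. An integer-valued example of (i) is $\mu(\{k\})=e^{-|k|}$, $k\in\mathbb Z$, for which $\Theta=(-1,1)$.

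\subsection{Proper priors}

The stationary law of the state is controlled by the reference prior alone, uniformly in the sampling family and the discount factor.

\begin{prp}\label{prp:virial}
If $\nu$ is proper, then $\E[(\theta_\infty-p)\cdot\nabla g(\theta_\infty)]\le d$ for every $p\in D$. In particular, if $D=\R^d$ and $\nu=N(\theta_*,S)$, then
\[
 \E[\theta_\infty]=\theta_*,\qquad\E[(\theta_\infty-\theta_*)^\top S^{-1}(\theta_\infty-\theta_*)]\le d .
\]
\end{prp}

\noindent{\it Proof.} Take $b_0=b=b^*$ and use the notation of Lemma~\ref{lem:step}. Let $\Lambda(m)=\log\int_De^{b\ell_{m,b}}d\theta$ and $U=\psi(\theta)-m\cdot\theta$. Let $f$ be the predictive density of $y$ with respect to $\mu$. If $Z$ is the normalizing constant of $\pi_{m,n}$, then $f(y)=e^{\Lambda(m^+)}/Z$ and $\E[e^{-U}]=e^{\Lambda(m)}/Z$. Convexity of relative entropy gives $\E[\log f(y)]\le\E[\theta\cdot y-\psi(\theta)]$, and Jensen's inequality gives $-\log\E[e^{-U}]\le\E[U]$. Therefore
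\[
 \E[\Lambda(m^+)]-\Lambda(m)\le\E[(y-m)\cdot\theta].
\]
By (\ref{eq:ibp}), the drift of $\Lambda(m)-b\,p\cdot m$ is at most $\{d-\E[(\theta-p)\cdot\nabla g(\theta)]\}/n$. This function of $m$ is bounded below, by Jensen's inequality on a small ball centered at $p$. Hence
\[
 \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[(\theta_t-p)\cdot\nabla g(\theta_t)]\le d .
\]
The integrand is bounded below by (\ref{eq:conv}). Truncating it from above and applying Theorem~\ref{thm:erg} proves the first claim. In the Gaussian case, $p=\theta_*$ gives the second moment bound. Letting $p$ tend to infinity in each direction gives the mean. $\square$

\medskip
For Poisson counts, discounting toward a normal prior on the log rate thus removes the collapse. The long-run mean of the log rate is the prior mean, and its long-run variance is at most the prior variance. The constant $d$ is sharp: when $F_\theta=N(\theta,I)$ and $\nu=N(0,I)$, the conditional covariance of the state is $(1-\gamma)I$, which tends to $I$ as $\gamma\to0$.

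\subsection{The role of log-concavity}

The criterion can fail without log-concavity. Let $F_\theta=N(\theta,1)$, $b_0=b=b^*$, $n=b-1$ and $\nu(d\theta)=(1+\theta^2)^{-1/2}d\theta$, which is improper. Given $m_0=m$, integration by parts gives $\E[y_1-m]=-\E[g'(\theta_1)]/n$. As $|m|\to\infty$, dominated convergence gives $m\,\E[g'(\theta_1)]\to1$ and $\E[(y_1-m)^2]\to b/n$. Hence
\[
 \E[m_1^2]-m^2\to-\frac{2}{nb}+\frac1{nb}<0 .
\]
The argument at the start of the proof of Lemma~\ref{lem:special}, with $V(m)=m^2$, then produces a stationary distribution.

We do not know a criterion for general $\nu$. We have also not determined the rate of convergence in Theorem~\ref{thm:erg}, or whether the time average can be removed from Theorem~\ref{thm:null}.

\end{document}
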